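# Gradient Descent with Polyak's Momentum Has Hidden Edges of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum can keep the iterates oscillating, and the sharpness falling, after the sharpness has dropped below the linear stability threshold $2(1+\beta)/\eta$. We ask whether this oscillation can sustain itself and, if so, where the sharpness stops. For the ReLU scalar network with a Lipschitz loss, we prove that it can, and that the sharpness stops at thresholds invisible to linear stability analysis. With the Huber loss and any $\beta\in[0.7,1)$, the limiting sharpness is asymptotic to $(\beta+1/\beta)/\eta$, from any larger initial sharpness and an open set of initial outputs. Other open sets lead to sharpness $O(\sqrt{1-\beta}/\eta)$. With smooth losses such as the symmetrized logistic loss, infinitely many thresholds appear as $\beta\to1$, at $4\sin^2(\pi p/q)/\eta$ for all reduced fractions $0<p/q<1/2$ with $q$ even. These drops can occur without the sharpness ever reaching the linear threshold.

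## 1 Introduction

Momentum affects which minimum an optimizer selects, especially at large learning rates. We study Polyak's heavy-ball method (PHB; Polyak, 1964), started from rest:

$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla\mathcal L(\mathbf w_t)+\beta(\mathbf w_t-\mathbf w_{t-1}),\qquad \mathbf w_{-1}=\mathbf w_0. \tag{1}$$

Gradient descent (GD) is the case $\beta=0$. The *sharpness* is the largest eigenvalue of $\nabla^2\mathcal L$. A minimum becomes linearly unstable when its sharpness exceeds the *maximum stable sharpness* (MSS), $2(1+\beta)/\eta$.

The MSS organizes the theory of catapults (Lewkowycz et al., 2020) and of the edge of stability (Cohen et al., 2021). Above it, an oscillation of period two grows and pushes the sharpness down. Below it, the oscillation decays. Damian et al. (2023) call this feedback *self-stabilization*.

Phunyaphibarn et al. (2023) found that catapults of PHB can end far below the MSS. They hypothesized that momentum *prolongs* the oscillation after the crossing, and analyzed this effect in a ReLU scalar network. Their hypothesis raises a further question:

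*Can momentum sustain the oscillation below the MSS, rather than only slow its decay? If so, what determines the final sharpness?*

Related works are discussed in Appendix A.

**Contributions.** We answer this question in the same network, with a Lipschitz loss in place of the squared loss.

- We identify a mechanism in which PHB locks onto a cycle of period greater than two and lowers the sharpness until the cycle disappears. We call the sharpness at which it stops a **hidden edge** (Sections 2 and 3).
- For the Huber loss, we locate a hidden edge exactly, at $(\beta+1/\beta)/\eta$. Longer cycles take PHB down to a fraction $O(\sqrt{1-\beta})$ of the MSS (Section 4.1).
- For a class of smooth losses, we prove that the hidden edges appearing as $\beta\to1$ are dense between zero and the MSS (Section 4.2).

## 2 Catapults Below the Maximum Stable Sharpness

### 2.1 Motivating Example: ReLU Scalar Network

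**Setting.** Let $\mathcal L(u,v)=\ell(v\max\{u,0\})$. The following is assumed throughout.

**Assumption 1.** The loss $\ell$ is even, $\ell'$ is $1$-Lipschitz, $|\ell'|\le1$, $\ell''(0)=1$, and $z\ell'(z)>0$ for $z\ne0$.

For $u>0$, the minimum $(u,0)$ has sharpness $u^2$. We track the normalized sharpness and the output,

$$k_t=\eta u_t^2,\qquad z_t=u_tv_t .$$

The MSS corresponds to $k=2(1+\beta)$. We fix $\beta$, $k_0>0$ and $z_0$, take $u_0>0$, and let $\eta\to0$. The learning rate thus stays large relative to the curvature.

Put $x_t=\sqrt\eta\,u_t$, $y_t=v_t/\sqrt\eta$ and $d_t=x_{t-1}-x_t$. While $x_t>0$, (1) reads

$$y_{t+1}=(1+\beta)y_t-\beta y_{t-1}-x_t\ell'(z_t),\qquad d_{t+1}=\beta d_t+\eta^2y_t\ell'(z_t). \tag{2}$$

Hence the state $Z_t=x_t(y_{t-1},y_t)$ satisfies

$$Z_{t+1}=\frac{x_{t+1}}{x_t}F_{k_t}(Z_t),\qquad F_k(a,b)=\big(b,\ (1+\beta)b-\beta a-k\ell'(b)\big). \tag{3}$$

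The *frozen map* $F_k$ is PHB on $\ell$ with learning rate $k$. We identify its orbits with scalar sequences.

**A Cycle Around a Stable Minimum.** Take the Huber loss, $\ell'(z)=\max\{-1,\min\{z,1\}\}$. Substitution shows that

$$\frac{k}{1+\beta^2}\,(1,\ \beta,\ -1,\ -\beta,\ 1,\ \beta,\dots)$$

is an orbit of $F_k$ whenever its entries have absolute value at least one, that is, whenever $k\ge\beta+1/\beta$. For $\beta=0.9$ this threshold is about $2.01$, while the minimum is linearly stable for all $k<3.8$.

### 2.2 Wide Linear Networks

The limit $\eta\to0$ also describes a wide network at a fixed learning rate $h$. Consider $f=m^{-1/2}\langle\mathbf a,\mathbf b\rangle$ with independent standard Gaussian initial weights in $\mathbb R^m$, as in Lewkowycz et al. (2020), and the loss $\ell(f)$.

Under PHB, each of $(\mathbf a\pm\mathbf b)/2$ stays on its initial line. Let $P_\pm$ be their signed lengths. Then $(u,v)=m^{-1/4}(P_++P_-,\,P_+-P_-)$ follows PHB on $\ell(uv)$ with $\eta=h/\sqrt m$. As $m\to\infty$, we have $k_0\to2h$ in probability and $z_0\to\mathcal N(0,1)$ in distribution. The final sharpness of the wide network is $k_\infty/h$.

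## 3 Why Hidden Edges? Because Resonance Sustains Self-Stabilization

For $\beta$ near one and $0<k<4$, small oscillations of $F_k$ rotate by an angle $\theta$ per step, where $k\approx4\sin^2(\theta/2)$. The MSS is the case $\theta=\pi$. Our losses flatten away from zero, so larger oscillations rotate more slowly. If $\theta>2\pi p/q$, some amplitude makes exactly $p$ turns in $q$ steps. This suggests three stages.

**Stage 1 (Locking).** The output approaches a cycle of period $q$. On this cycle, the discretization supplies the energy that damping removes.

**Stage 2 (Sustained Descent).** By (2), the oscillation lowers $k_t$. Its amplitude adjusts so that the period stays the same.

**Stage 3 (Release).** The cycle disappears, the output converges to zero, and $k_t$ stops moving.

The final sharpness should therefore depend on the cycle and not on the initial sharpness. Stage 2 takes at least order $\eta^{-2}$ steps, so the loss shows a long oscillating phase in place of a brief spike.

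## 4 Locating the Hidden Edges

All proofs are in Appendix B. Unless stated otherwise, $O(\cdot)$ refers to $\eta\to0$ with the other parameters fixed. We begin with a baseline.

**Proposition 4.1.** *Let $\beta\in[0,1)$, $k_0>0$ and $z_0\in\mathbb R$. For small $\eta$, $u_t$ is nonincreasing and the iterates converge to a minimum $(u_\infty,0)$ with $u_\infty>0$. Moreover, $k_\infty=\eta u_\infty^2$ satisfies*

$$\liminf_{\eta\to0}k_\infty\ge\min\{k_0,\ 2(1-\beta)\}.$$

In particular, GD has no hidden edge below its MSS.

### 4.1 Loss #1. The Huber Loss

**Theorem 4.1.** *Let $\ell$ be the Huber loss, $\beta\in[0.7,1)$ and $k_\star=\beta+1/\beta$. For every $k_0>k_\star$ there is a nonempty open set $\mathcal Z\subset\mathbb R$, independent of $\eta$, such that for $z_0\in\mathcal Z$,*

$$k_\star-O(\eta^{2/3})\le k_\infty\le k_\star+O(\eta).$$

*Moreover:*

*(a) $\mathcal Z$ contains every $z_0$ with $1<|z_0|<k_0/k_\star-1$. The estimate is locally uniform in this region of pairs $(k_0,z_0)$.*

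*(b) If $k_0>2k_\star/(1-\beta)$, then $\mathcal Z$ contains intervals arbitrarily close to $0$.*

Wherever the Hessian exists along the trajectory, $\eta\lambda_{\max}(\nabla^2\mathcal L)\le\eta(u_t^2+v_t^2+1)=k_t+O(\eta)$. So for $k_\star<k_0<2(1+\beta)$, the whole drop takes place below the MSS.

Part (b) shows that a catapult from arbitrarily small loss can end at the hidden edge. Part (a) applies to the wide network of Section 2.2 when $h>k_\star$. With probability bounded away from zero, its final sharpness is $(\beta+1/\beta)/h+O(m^{-1/3})$.

Longer cycles reach flatter minima. Define

$$c_n=\frac1{1-\beta}\left(\frac{1-\beta^n}{(1-\beta)(1+\beta^n)}-\frac n2\right), \tag{4}$$

so that $1/c_1=2(1+\beta)$ and $1/c_2=\beta+1/\beta$.

**Theorem 4.2.** *Let $\ell$ be the Huber loss, $\beta\in(0,1)$ and $c_n>0$. For every $k_0>1/c_n$ there is a nonempty open set of $z_0$ for which $k_\infty\le1/c_n+O(\eta)$. For $n=\lfloor\sqrt{2/(1-\beta)}\rfloor$,*

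$$1/c_n=(3\sqrt2+o(1))\sqrt{1-\beta}\qquad\text{as }\beta\to1.$$

The resulting limiting sharpness, as a fraction of the MSS, is as follows.

| | $\beta=0.9$ | $\beta=0.99$ |
|---|---|---|
| Theorem 4.1 | 52.9% | 50.3% |
| Theorem 4.2 | at most 34.4% ($n=4$) | at most 10.7% ($n=14$) |

### 4.2 Loss #2. Smooth Losses

Hidden edges do not depend on the kink in the Huber gradient.

**Assumption 2.** The loss is $C^\infty$, and the Taylor series of $\ell'$ at zero is $z-a_1z^3+a_2z^5-\cdots$, where the $a_i$ are nonnegative rationals and $a_1>0$.

Examples are the symmetrized logistic loss $\log\cosh z$, the loss $\sqrt{1+z^2}$, and $\frac12\tanh^2z$, the squared loss of a tanh output. Their $a_i$ are the Taylor coefficients of $\tan z$, $z/\sqrt{1-z^2}$ and $\tan z\sec^2z$, respectively.

**Theorem 4.3.** *Suppose Assumption 2 holds. Let $q\ge4$ be even, let $0<p<q/2$ be coprime to $q$, and put $k_{p/q}=4\sin^2(\pi p/q)$. There are $\bar k>k_{p/q}$ and $C$, depending only on $\ell,p,q$, with the following property. For every $k_0\in(k_{p/q},\bar k)$ and every $\beta<1$ close enough to one, there is an open interval of $z_0$ on which*

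$$\limsup_{\eta\to0}|k_\infty-k_{p/q}|\le C(1-\beta)^{1/(q+1)}.$$

*If $p/q=1/4$ and $\ell''$ is positive and strictly decreasing on $[0,\infty)$, one can take $\bar k=\infty$.*

Since $\bar k$ does not depend on $\beta$, a fixed interval of initial sharpness values collapses onto $k_{p/q}$ as $\beta\to1$. The values $k_{p/q}$ are dense in $(0,4)$. For $\log\cosh z$, the edge at half the MSS can be reached from any larger sharpness.

*Proof sketch.* A normal form produces an attracting $q$-cycle, provided one resonant coefficient is nonzero. Its vanishing would force a certain element of $\mathbb Q(e^{2\pi i/q})$ to vanish. For $p=1$ that element is a sum of positive terms, and the other values of $p$ give its Galois conjugates. The normal form also gives a Lyapunov function that controls the release.

**Comparisons to Prior Works.** Ahn et al. (2023) proved that GD on $\ell(uv)$, for convex even Lipschitz losses, ends near the smaller of the gradient flow sharpness and $2/\eta$. Our results show that the analogous statement for PHB, with the MSS in place of $2/\eta$, fails by an unbounded factor.

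The bound of Phunyaphibarn et al. (2023) concerns the squared loss and involves sums along the trajectory. Their frozen map is linear and has no cycles below the MSS, so the mechanism here differs from theirs.

Heavy-ball cycles on fixed strongly convex objectives are known (Lessard et al., 2016; Goujaud et al., 2023), and there they prevent convergence. To our knowledge, it has not been shown before that such cycles determine the limiting sharpness of a convergent run.

## 5 Conclusion and Future Work

In the ReLU scalar network, momentum can sustain self-stabilization far below the MSS. The final sharpness is then set by a resonance, which we located for the Huber loss and for a class of smooth losses.

**Future Work.** Our theorems concern open sets of initial outputs. Apart from Theorem 4.1(a), we do not estimate their size, and we do not claim that locking is typical. Odd periods, networks with many data points, and the gap between the orders $1-\beta$ and $\sqrt{1-\beta}$ in Proposition 4.1 and Theorem 4.2 remain open.

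## Appendix A. Related Works

**Momentum at the Edge of Stability.** Regis and Chewi (2026) and Regis (2026) describe momentum through oscillations of period two. Andreyev et al. (2026) find sharpness plateaus that depend on the batch size, whereas our dynamics are deterministic. The closest observation is numerical and due to Itin (2026). For a momentum method with bounded steps on a fixed quadratic, he reports period-four orbits whose effective step is about half the critical one. For a related method he reports a cycle below the linear threshold. The sharpness is constant in those experiments.

**Cycles and Resonances.** Goujaud et al. (2023) construct objectives on which PHB cycles over roots of unity. The constant $\beta+1/\beta$ is also the threshold for their period-four cycle as the strong convexity vanishes. Pasechnyuk-Vilensky and Takáč (2026) study the boundary of the set of convergent tunings. The values $4\sin^2(\pi p/q)$ are the classical resonances of the Verlet integrator (Schlick et al., 1998). Weak damping is known to turn elliptic cycles into coexisting attractors (Feudel et al., 1996).

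**Techniques.** Freezing the slow variable follows Ma et al. (2022) and Ahn et al. (2023). The energy in the proof of Proposition 4.1 is standard (see Ghadimi et al., 2015), as are invariant polygons (Guglielmi and Protasov, 2013) and resonant normal forms (see Gelfreich and Gelfreikh, 2009). The one-sided series in Lemma B.6 is of the kind used by Greene and Percival (1981).

## Appendix B. Proofs for Section 4

Throughout, $\eta$ is sufficiently small and $\tau(k)=\inf\{t:k_t\le k\}$.

### B.1 General Lemmas and Proof of Proposition 4.1

**Lemma B.1.** *As long as $x_t>0$, we have $y_t=O(1)$ and $0\le d_{t+1}=O(\eta^2)$, uniformly in $t$. Every orbit of $F_k$ is bounded.*

*Proof.* Since $y_t\ell'(z_t)\ge0$, (2) gives $d_t\ge0$ and $x_t\le x_0$. Thus $|y_t-y_{t-1}|\le D$ for a constant $D$. Put

$$I_t=y_t-\beta y_{t-1}=(1-\beta)y_t+\beta(y_t-y_{t-1}).$$

Then $I_{t+1}=I_t-x_t\ell'(z_t)$. If $I_t>\beta D$, then $y_t>0$ and $I_{t+1}\le I_t$. Otherwise $I_{t+1}\le\beta D+x_0$. Together with the symmetric argument, this bounds $I_t$, hence $y_t$, and hence $d_t/\eta^2$. The same proof applies with $x_t$ constant and any initial velocity. ∎

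As long as $k_t$ stays above a fixed positive constant, (2) and (3) now give, for each fixed $j$ and all $t'>t$,

$$k_{t+j}=k_t+O(\eta^2),\qquad Z_{t+j}=F_{k_t}^j(Z_t)+O(\eta^2), \tag{5}$$

$$k_t-k_{t'}=O(\eta^2)\Big(1+\sum_{s=t}^{t'-1}|z_s|\Big). \tag{6}$$

**Lemma B.2 (Stopping).** *Let $0<k<2(1+\beta)$ with $k\le k_0$. Let $K$ be a compact set whose points tend to $0$ under $F_k$. If $\tau(k)<\infty$ and $Z_{\tau(k)}\in K$, then $k_t\ge k-O(\eta^2)$ for all $t$.*

*Proof.* The matrix $DF_k(0)$ has spectral radius less than one. So there are a norm, a ball $D$ about $0$ and $\lambda<1$ such that $\|F_{k'}Z\|\le\lambda\|Z\|$ on $D$ for all $k'$ near $k$.

By compactness, some $F_k^j$ maps $K$ into $\frac12D$. By (5), $Z_{\tau(k)+j}\in D$. From then on, (3) makes $Z_t$ decay geometrically while $k_t$ is near $k$. By (6), $k_t$ changes by only $O(\eta^2)$ during this time, so it stays near $k$ forever. ∎

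*Proof of Proposition 4.1.* Fix $0<k<\min\{k_0,2(1-\beta)\}$. Along an orbit of $F_k$, put $\Delta_t=z_t-z_{t-1}$, so that

$$\Delta_{t+1}=\beta\Delta_t-k\ell'(z_t). \tag{7}$$

The descent lemma shows that $E_t=k\ell(z_t)+\frac\beta2\Delta_t^2$ satisfies

$$E_{t+1}\le E_t-(1-\beta-k/2)\Delta_{t+1}^2 .$$

Hence $\Delta_t\to0$ and $\ell'(z_t)\to0$. The orbit is bounded, so it tends to $0$.

Lemmas B.1 and B.2 now show that the true iterates satisfy $x_t>0$ and $k_t\ge k-O(\eta^2)$ for all $t$. Thus $x_t$ decreases to a positive limit and $d_t\to0$. By (2), $y_t\ell'(z_t)\to0$, and boundedness gives $y_t\to0$. ∎

The next lemma supplies initializations at rest.

**Lemma B.3.** *Let $\beta\in(0,1)$. Let $B$ be an open set with $F_k^q(B)=B$ that contains a nonzero fixed point $P$ of $F_k^q$. Then some $F_k^j(B)$ meets the diagonal $\{a=b\}$.*

*Proof.* The map $F_k$ is a homeomorphism of the plane that multiplies area by $\beta$. The component $U$ of $B$ containing $P$ satisfies $F_k^q(U)=U$. Its area is therefore infinite.

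Suppose no $F_k^j(U)$ meets the diagonal. By connectedness, the increments $\Delta_t$ of every orbit starting in $U$ have the same nonzero signs as those of $P$. Both signs occur in each period. So there are $t,t'\in\{0,\dots,q-1\}$ with $\Delta_t<0<\Delta_{t+1}$ and $\Delta_{t'}>0>\Delta_{t'+1}$.

By (7), $z_t<0<z_{t'}$ and $|\Delta_t|\le k/\beta$. Running (7) in both directions bounds $\Delta_0,\dots,\Delta_q$ uniformly over $U$. Since $z$ changes sign in this window, $z_{-1}$ and $z_0$ are uniformly bounded too. Thus $U$ is bounded, a contradiction. ∎

### B.2 Proof of Theorem 4.2

**The cycles.** Let $s_t=1$ for $0\le t<n$ and $s_{t+n}=-s_t$. Let $\xi$ be the unique solution of

$$\xi_{t+1}-(1+\beta)\xi_t+\beta\xi_{t-1}=-s_t,\qquad \xi_{t+n}=-\xi_t.$$

The increments $D_t=\xi_t-\xi_{t-1}$ obey $D_{t+1}=\beta D_t-s_t$, and $\xi_t-\beta\xi_{t-1}$ changes by $-s_t$ at each step. Antiperiodicity gives

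$$D_0=\frac{1-\beta^n}{(1-\beta)(1+\beta^n)},\qquad \xi_0=\frac{n/2-\beta D_0}{1-\beta},\qquad \xi_{n-1}=\frac{D_0-n/2}{1-\beta}=c_n.$$

The increments decrease for $0\le t\le n$, so $\xi$ is concave there. Writing $\beta=e^{-2h}$, we have $(1+\beta)D_0=\tanh(nh)/\tanh h\le n$, so $\xi_0\ge\xi_{n-1}$. Thus $\min_t s_t\xi_t=c_n$.

If $|\mu|<k_0c_n-1$, the sequence $z_t=k_0\xi_t+\mu$ satisfies $s_tz_t>1$ and is an orbit of $F_{k_0}$. We call these orbits and their time shifts *saturated cycles*.

Near such a cycle, the offset $\mu_t=z_t-k_0\xi_t$ obeys $\mu_{t+1}-\mu_t=\beta(\mu_t-\mu_{t-1})$. So the set of states whose orbits converge to a saturated cycle is open. It is also invariant under $F_{k_0}$ and its inverse. By Lemma B.3, the set $\mathcal Z_n$ of $z_0$ for which $(z_0,z_0)$ is such a state is open and nonempty.

**Lemma B.4.** *Let $z_0\in\mathcal Z_n$, and shift the indices of $s$ and $\xi$ to match the limiting cycle. There is a time $T$ with*

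$$k_T=1/c_n+O(\eta),\qquad Z_T=k_T(\xi_{T-1},\xi_T)+O(\eta).$$

*Proof.* Write $y_t=x_t\xi_t+m_t$, $r_t=m_t-m_{t-1}$ and $G_t=c_nx_t-1/x_t$. By (2),

$$r_{t+1}=\beta r_t+s_tf_t+O(\eta^2),\qquad f_t=x_t\min\{2,(1-s_tz_t)_+\}. \tag{8}$$

Also,

$$1-s_tz_t\le x_t(-s_tm_t-G_t),\quad\text{with equality when }|\xi_t|=c_n. \tag{9}$$

Thus $f_t=0$ when $m_t$ lies between the "walls" $\pm G_t$.

Let $T$ be the first time with $G_t\le\eta$. Choose $\varepsilon=C\eta^2$ so that, before $T$, the error in (8) is at most $(1-\beta)\varepsilon/2$ and $0\le G_t-G_{t+1}\le\varepsilon$. Call a time *calm* if $|m_t|\le G_t$ and $|r_t|\le\varepsilon$.

*A calm time occurs.* By (5) and the definition of $\mathcal Z_n$, at some fixed time $|m_t|+|r_t|/(1-\beta)$ is less than $G_t$ by a margin independent of $\eta$. For the next $O(\log(1/\eta))$ steps we then have $f_t=0$, and (8) brings $|r_t|$ below $\varepsilon$. After a calm time, all times are calm until $m_t$ crosses a wall.

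*A wall is crossed by at most $O(\varepsilon)$.* By symmetry, suppose the lower wall is crossed, and put $e_t=-m_t-G_t$. As long as $t<T$ and $m_t\le G_t$, (9) gives $s_tf_t\ge0$, and (8) gives

$$r_{t+1}+\varepsilon\ge\beta(r_t+\varepsilon)+s_tf_t .$$

Hence $r_t\ge-\varepsilon$ and $e_{t+1}-e_t\le\varepsilon-r_{t+1}\le2\varepsilon$.

At least once in every $2n$ steps we have $\xi_t=c_n$. Put $M=2c_n\beta^{-2n}$. If $e_t\ge M\varepsilon$ at such a time, then (9) and $k_t>1/c_n$ give $f_t\ge2\beta^{-2n}\varepsilon$. It follows that $r_{t+j}\ge\varepsilon$ for $1\le j\le2n$, so $e$ does not increase during that period. By induction over periods, $e_t\le(M+4n)\varepsilon$. Then (8) and (9) give $f_t=O(\varepsilon)$ and $r_t=O(\varepsilon)$.

*The argument restarts at the other wall.* To reach the upper wall by time $T$, $m_t$ must travel a distance at least $\eta$ at speed $O(\eta^2)$. This takes at least order $1/\eta$ consecutive steps with $f_t=0$. The last of these is calm.

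We conclude that $|m_t|\le G_t+O(\eta^2)$ from the first calm time up to $T$. By (9), $|z_t|\ge1-O(\eta^2)$ there, so $T<\infty$ by Proposition 4.1. Finally, $G_T$, $m_T$ and $m_{T-1}$ are all $O(\eta)$. ∎

Since $k_t$ is nonincreasing, $k_\infty\le1/c_n+O(\eta)$. For $n\sim h^{-1/2}$ and $h\to0$,

$$D_0-\frac n2=\frac{\tanh nh}{1-e^{-2h}}-\frac n2=\frac{nh}2-\frac{n^3h^2}6+O(h^{3/2})\sim\frac{\sqrt h}3 .$$

Thus $1/c_n\sim6\sqrt h\sim3\sqrt{2(1-\beta)}$, which proves Theorem 4.2. ∎

### B.3 Proof of Theorem 4.1

Take $\mathcal Z=\mathcal Z_2$. The upper bound was just proved. The lower bound uses a norm adapted to the four-cycle. Put

$$g_-=1-1/\beta,\qquad g_+=\beta-\beta^2,\qquad A_g(a,b)=(b,\ gb-\beta a).$$

**Lemma B.5.** *For $\beta\in[0.7,1)$ there is a norm in which $\|A_g\|\le1$ for all $g\in[g_-,g_+]$.*

*Proof.* Let $e=\beta^2+g_-$. Since $\beta^3+\beta\ge1$, we have $e\in[0,\beta]$. Let $K$ be the convex hull of $\pm P_1,\pm P_2,\pm P_3$, where

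$$P_1=(1,\beta),\qquad P_2=(\beta,-1),\qquad P_3=(1,e).$$

Because $\beta(1+\beta)\le1+\beta^2$, the set $K$ contains

$$(\beta,0)=\tfrac{\beta}{1+\beta^2}(P_1+\beta P_2)\quad\text{and}\quad(0,-\beta)=\tfrac\beta{1+\beta^2}(P_2-\beta P_1).$$

For $g\in[g_-,g_+]$:

- $A_gP_1=(\beta,\beta(g-1))$ lies between $P_2$ and $(\beta,0)$.
- $A_gP_2=-(1,\beta^2+g)$ lies between $-P_3$ and $-P_1$.
- $A_gP_3=\frac e\beta A_gP_1+(1-\frac e\beta)(0,-\beta)$.

So $A_gK\subset K$. Take $K$ as the unit ball. ∎

**The lower bound.** Write $F_k(a,b)=(b,\psi_k(b)-\beta a)$, where $\psi_k(b)=(1+\beta)b-k\ell'(b)$. If $k$ is near $k_\star$, $R\ge1$ and $|a|,|b|\le R$, then

$$|\psi_k(b)-\beta a|\le\beta R+\max\{k-1-\beta,\ (1+\beta)R-k\}. \tag{10}$$

Fix $R_0$ with $1/\beta<R_0<k_\star/(2\beta)$. For $R=R_0$ and $k$ near $k_\star$, the right side is less than $R_0$. Lemma B.4 gives $\|Z_T\|_\infty=1/\beta+O(\eta)$. By (3), $\|Z_t\|_\infty\le R_0$ from time $T$ on, as long as $k_t$ is near $k_\star$.

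Let $\kappa=A\eta^{2/3}$ for a large constant $A$. Suppose $k_t$ enters the window $[k_\star-2\kappa,\,k_\star-\kappa]$. Its steps are $O(\eta^2)$, so it suffices to show that it never leaves. The following estimates hold while it is in the window, with constants independent of $A$.

Put $R_1=1/\beta-\kappa/(1-\beta)$. For $R\in[R_1,R_0]$, the right side of (10) is at most

$$\max\{R_1+\beta(R-R_1),\ R-(k-2\beta R_0)\}\le R_1+\lambda(R-R_1)$$

for a constant $\lambda<1$. So the excess of $\|Z_t\|_\infty$ over $R_1$ contracts by $\lambda$ every two steps. Since $1/(1-\beta)>3$, after $O(\log(1/\kappa))$ steps we have $\|Z_t\|_\infty\le1/\beta-3\kappa$.

From then on, $F_{k_t}(Z_t)=A_gZ_t$ with a time-dependent $g$ satisfying

$$g_-+\kappa\le1+\beta-k_t\le g\le1+\beta-\frac{k_\star-2\kappa}{1/\beta-3\kappa}\le g_+-\kappa .$$

The last inequality follows from $\beta(1+3\beta^2)\ge1$.

As $|g_\pm|\le1$, we can write $A_g=\kappa A_0+(1-\kappa)A_{g'}$ with $g'\in[g_-,g_+]$. Since $A_0^2=-\beta I$, Lemma B.5 shows that a product of two such matrices has norm at most $1-(1-\beta)\kappa^2$.

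Hence $\sum|z_t|=O(\kappa^{-2})$ over the time spent in the window. By (6), $k_t$ decreases there by $O(\eta^2\kappa^{-2})=O(\kappa/A^3)$. For large $A$ this is less than $\kappa/2$, so $k_\infty\ge k_\star-2\kappa$.

**Parts (a) and (b).** Put $\rho=k_0/k_\star$, and shift time so that $(\xi_{-1},\xi_0)=(1,\beta)/(1+\beta^2)$. Starting from a state $(a,b)$, the frozen recursion with $\ell'(z_t)$ replaced by $s_t$ has the solution $k_0\xi_t+\mu_t$, where

$$\mu_t=\mu_\infty+\beta^t(\mu_0-\mu_\infty),\qquad\mu_0=b-\rho,\qquad\mu_\infty=\frac{b-\beta a}{1-\beta}.$$

If $|\mu_0|,|\mu_\infty|<\rho-1$, this is the actual orbit of $F_{k_0}$, and it converges to a saturated cycle.

For $a=b=z_0\in(1,\rho-1)$, both inequalities hold with locally uniform margins, so the constants above are locally uniform. Negative $z_0$ is symmetric. This proves (a).

For (b), let $z_0\varphi_t$ solve the linearized recursion, with $\varphi_{-1}=\varphi_0=1$. Since $k_0>2(1+\beta)$, induction gives $|\varphi_{t+1}|\ge(k_0-1-2\beta)|\varphi_t|$ for $t\ge0$, and this factor exceeds one.

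For any $j\ge1$, choose $z_0$ so that $b=z_0\varphi_j$ is slightly larger than one. All earlier values lie in $[-1,1]$, so the frozen orbit reaches a state $(a,b)$ with $|a|\le1$. The hypothesis of (b) says that $\rho-1>(1+\beta)/(1-\beta)$, so both inequalities hold at this state. Finally, $z_0\to0$ as $j\to\infty$. ∎

### B.4 Proof of Theorem 4.3

Put $\gamma=1-\beta$ and $\omega=e^{2\pi ip/q}$. Steps 1–3 concern the frozen map, and their constants are independent of $\beta$.

**Step 1: Normal form.** For $(k,\beta)$ near $(k_{p/q},1)$, the eigenvalues of $DF_k(0)$ are $\lambda=\sqrt\beta e^{i\theta}$ and $\bar\lambda$, where $2\sqrt\beta\cos\theta=1+\beta-k$. The detuning $\nu=\theta-2\pi p/q$ increases with $k$. Set

$$\nu_1=\gamma^{1/(q+1)},$$

and let $k_\pm$ be the values of $k$ at which $\nu=\pm\nu_1$. Then $k_\pm=k_{p/q}+O(\nu_1)$.

In the coordinate $\zeta\in\mathbb C$ defined by $(a,b)=(2\operatorname{Re}(\zeta/\lambda),2\operatorname{Re}\zeta)$, we have exactly $F_k=\sqrt\beta\,T$, where

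$$T(\zeta)=e^{i\theta}\big(\zeta-i\alpha\,\phi(\zeta+\bar\zeta)\big),\qquad\phi(z)=z-\ell'(z),\qquad\alpha=\frac{k}{2\sqrt\beta\sin\theta}.$$

The map $T$ is a shear followed by a rotation, so it preserves area.

Let $\Phi_H$ denote the time-one map of $\dot\zeta=i\partial_{\bar\zeta}H$, and let $N=2q+4$. There are a local area-preserving change of variable, tangent to the identity, and a real polynomial $H$ with $H(\omega\zeta)=H(\zeta)$, both smooth in $(k,\beta)$, such that

$$T=\omega\Phi_H+O(|\zeta|^N).$$

This is the standard resonant normal form. To construct it, start from $H=\nu|\zeta|^2$ and proceed degree by degree. Area preservation makes the leading error a Hamiltonian vector field. A monomial $\zeta^j\bar\zeta^l$ of its Hamiltonian with $q\nmid j-l$ is removed by conjugation, dividing by $e^{i(j-l)\theta}-1$. The other monomials are absorbed into $H$, dividing by $\int_0^1e^{i(j-l)\nu s}ds$. These divisors are nonzero for small $\nu$.

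Since $q$ is even,

$$H=\nu|\zeta|^2-Q(\zeta)+O(|\zeta|^6)$$

with $Q$ homogeneous of degree four. The map $T$ has no quadratic terms, so at $(k_{p/q},1)$ the polynomial $Q$ is the $\omega$-invariant part of $\frac{\alpha a_1}4(\zeta+\bar\zeta)^4$. This is $\frac{3\alpha a_1}2|\zeta|^4$ for $q\ge6$, and $\frac{\alpha a_1}4(6|\zeta|^4+\zeta^4+\bar\zeta^4)$ for $q=4$. In both cases $Q\ge Q_0|\zeta|^4$ for some $Q_0>0$ and all nearby parameters.

In the new coordinate, multiplication by $\sqrt\beta$ becomes $\sqrt\beta\zeta+O(\gamma|\zeta|^2)$. Therefore

$$F_k(\zeta)=\sqrt\beta\,\omega\Phi_H(\zeta)+O(\gamma|\zeta|^2+|\zeta|^N), \tag{11}$$

with the corresponding estimate for first derivatives.

**Lemma B.6.** *For $q\ge6$, the coefficient $c$ of $\zeta^q$ in $H$ is nonzero at $(k_{p/q},1)$.*

*Proof.* Suppose $c=0$, and treat $\zeta,\bar\zeta$ as independent formal variables. Since $\nu=0$, every monomial $\zeta^j\bar\zeta^l$ of $H$ has $l\ge2$ or $j>q$. So $T$ maps $(\zeta,0)$ to $(\omega\zeta,0)+O(\zeta^q)$. In the original coordinates, this gives a series $Y(\zeta)=\zeta+\cdots$ with

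$$Y(\omega\zeta)-2Y(\zeta)+Y(\zeta/\omega)+k_{p/q}\,\ell'(Y(\zeta))=O(\zeta^q).$$

Write $W(\zeta)=-iY(i\zeta)=\sum_jb_j\zeta^j$, so that $b_1=1$. For $2\le j\le q-1$, comparing coefficients gives

$$(\chi_j-1)b_j=[\zeta^j]\sum_{l\ge1}a_lW^{2l+1},\qquad\chi_j=\frac{2-\omega^j-\omega^{-j}}{2-\omega-\omega^{-1}}. \tag{12}$$

The right side involves only $b_1,\dots,b_{j-2}$. For $2\le j\le q-2$ we have $\chi_j\ne1$, so these $b_j$ lie in $\mathbb Q(\omega)$. Since $\chi_{q-1}=1$, the right side vanishes for $j=q-1$.

Apply the automorphism of $\mathbb Q(\omega)$ that sends $\omega$ to $e^{2\pi i/q}$. It fixes the $a_l$. For $2\le j\le q-2$, it sends $\chi_j$ to $\sin^2(\pi j/q)/\sin^2(\pi/q)>1$.

By induction, the images $b_j'$ are nonnegative. They are positive for odd $j$, because the image of the right side of (12) is at least $a_1b'_{j-2}$. As $q-1$ is odd, the right side for $j=q-1$ has a positive image, a contradiction. ∎

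**Step 2: Attracting cycles.** We claim that, for a suitable $\bar k$ and $\beta$ near one, there is a continuous family of nonzero, linearly attracting $q$-periodic points $P(k)$, $k\in[k_+,k_0]$. Moreover, the cycle at $k_+$ has size $O(\sqrt{\nu_1})$.

We use a perturbation fact. Let a planar map $S$, bounded in $C^2$, have a fixed point $P$ with $\det DS(P)=1$ and $\Lambda:=2-|\operatorname{tr}DS(P)|>0$. Let $\tilde S$ be $\epsilon$-close to $S$ in $C^1$ on the ball of radius $\Lambda$ about $P$. If $\epsilon/\Lambda^2$ is small, then $\tilde S$ has a locally unique fixed point within $O(\epsilon/\Lambda)$ of $P$, with nonreal eigenvalues.

Indeed, $\|(DS(P)-I)^{-1}\|=O(1/\Lambda)$. So the map $Z\mapsto Z-(DS(P)-I)^{-1}(\tilde S(Z)-Z)$ contracts a ball about $P$ whose radius is a small multiple of $\Lambda$. At its fixed point, the discriminant of $D\tilde S$ is at most $-2\Lambda+O(\epsilon/\Lambda)<0$.

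In our applications the determinant at that point is a positive power of $\beta$, so the point is attracting. Local uniqueness gives continuity in $k$.

*Case $q=4$.* Let $a>0$ solve $2a=k\ell'(a)$, and put $g=2-k\ell''(a)=2(1-a\ell''(a)/\ell'(a))$. For $k$ slightly above $2$, there is a unique small solution, with $a^2\asymp k-2$ and $g\asymp k-2$. Under the additional hypothesis on $\ell''$, it continues to all $k>2$, with $0<g<2$.

At $\beta=1$, the map $S=-F_k^2$ fixes $(a,a)$ and has trace $2-g^2$ there. Thus $\Lambda\gtrsim\nu_1^2$ on $[k_+,k_0]$. Let $\tilde S=-F_k^2$ at the actual value of $\beta$. Then $\epsilon=O(\gamma)=O(\nu_1^5)$, and the fact applies. Since $F_k$ is odd, the resulting point has period four.

*Case $q\ge6$.* Write $Q=b|\zeta|^4$ and $\zeta=\sqrt\nu\,re^{i\vartheta}$. Then

$$\nu^{-2}H=H_0(r)+\nu^{q/2-2}\big(2|c|r^q\cos(q\vartheta+\arg c)+O(\nu)\big),\qquad H_0(r)=r^2-br^4+O(\nu),$$

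where the errors are $O(\nu)$ together with their derivatives. Divide the angular critical point equation by $\nu^{q/2-2}$. By Lemma B.6 and the implicit function theorem, there is a critical point near $r^2=1/(2b)$, $q\vartheta+\arg c=0$.

At this point the second derivatives in $r$ and $\vartheta$ are negative, of orders $1$ and $\nu^{q/2-2}$. The mixed derivative is $O(\nu^{q/2-2})$. So the Hessian of $H$ in the variable $\zeta$ is definite, with determinant of order $\nu^{q/2}$.

Hence $S=(\omega\Phi_H)^q=\Phi_H^q$ has a fixed point with $|\zeta|\asymp\sqrt\nu$ and $\Lambda\asymp\nu^{q/2}$. Take $\tilde S=F_k^q$. For $\nu\ge\nu_1$, (11) gives $\epsilon=O(\nu^{q+1})$, so $\epsilon/\Lambda^2=O(\nu)$. The fact therefore applies for $\nu_1\le\nu\le\nu_0$, with $\nu_0$ independent of $\beta$. This determines $\bar k$ and proves the claim.

**Step 3: A trapping region.** Let $|\nu|\le2\nu_1$, rescale by $\zeta=\sqrt{\nu_1}\,w$, and put

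$$V_k(w)=-\nu_1^{-2}H=-\frac\nu{\nu_1}|w|^2+Q(w)+O(\nu_1|w|^6).$$

On any fixed disc, (11) becomes $F_k(w)=\sqrt\beta\,w^++O(\gamma\sqrt{\nu_1}|w|^2)$, where $V_k(w^+)=V_k(w)$ and $w^+=\omega w+O(\nu_1|w|)$. Taylor expansion at $w^+$ gives, uniformly as $\beta\to1$,

$$V_k(F_kw)-V_k(w)=-(1-\sqrt\beta)\Big(4Q(w)-\frac{2\nu}{\nu_1}|w|^2+o(1)|w|^2\Big). \tag{13}$$

For $\beta$ near one, choose three constants independent of $\beta$, in this order:

- $M_0$ such that $4Q_0M_0^2\ge5$ and the cycle of $P(k_+)$ lies in $|w|<M_0$;
- $L$ larger than all values of $V_k$ on $|w|\le2M_0$;
- $M>4M_0$ such that $V_k>L$ on $M/2\le|w|\le M$.

Let $K_k=\{|w|\le M:V_k(w)\le L\}$. For $w\in K_k$ we have $|F_kw|\le2|w|<M$. If $|w|\le M_0$, then $V_k(F_kw)<L$ by the choice of $L$. If $|w|>M_0$, the same follows from (13). So $F_k$ maps $K_k$ into its interior. For fixed $\beta$, compactness makes the margin uniform in $k$.

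At $k=k_-$, the right side of (13) is negative for every nonzero $w$ in the disc. Thus all points of $K_{k_-}$ tend to $0$ under $F_{k_-}$. The basin of $0$ is open, so it contains a compact neighborhood of $K_{k_-}$.

**Step 4: The true iterates.** Fix $\beta$ close enough to one. By Lemma B.3, there is an open interval of $z_0$ for which $(z_0,z_0)$ is attracted under $F_{k_0}$ to the cycle of $P(k_0)$.

By compactness, there is a multiple $j$ of $q$ such that, for all small $\delta$ and all $k\in[k_+,k_0]$, the map $F_k^j$ sends the $\delta$-ball about $P(k)$ into the $\delta/2$-ball. By (5), $Z_t$ enters the $\delta$-ball about $P(k_t)$ at some fixed time. By (5) and the uniform continuity of $P$, it returns to this ball every $j$ steps until $\tau(k_+)$.

Proposition 4.1 gives $Z_t\to0$, so $\tau(k_+)<\infty$ and $k_\infty\le k_+$. For small $\delta$, the state $Z_{\tau(k_+)}$ lies in $|w|<M_0$.

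One true step differs from a frozen step by $O(\eta^2)$, in both the state and $k$. The margin in Step 3 therefore keeps $Z_t\in K_{k_t}$ from $\tau(k_+)$ to $\tau(k_-)$. If $\tau(k_-)=\infty$, then $k_\infty\ge k_-$. Otherwise, Lemma B.2 gives $k_\infty\ge k_--O(\eta^2)$. In both cases,

$$k_--O(\eta^2)\le k_\infty\le k_+ .$$

Since $k_\pm=k_{p/q}+O\big((1-\beta)^{1/(q+1)}\big)$, the theorem follows. ∎
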